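\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Online Universal Gradient Methods with Lookahead:\\ Optimal Horizon-Free Regret for Losses with H\"older Continuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online gradient methods have regret of order $\sqrt T$ on convex losses. If the learner may evaluate one gradient of the current loss before it decides, known methods give $O(T^{(1-v)/2})$ on the H\"older class $C^{1,v}(\reals^p)$. This is bounded for smooth losses, but is no improvement for nonsmooth ones. We prove that one such gradient, together with the usual gradient feedback, gives regret bounded independently of $T$ for every $v\in[0,1]$. With $k$ gradients of lookahead per round, $1\le k\le p/4$, the minimax regret on a ball of diameter $D$ is
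\[
\Theta\bigl(M_vD^{1+v}\min\{kT,p\}^{(1-v)/2}\,k^{-(1+v)}\bigr),
\]
where $M_v$ is the H\"older constant and the implied constants are absolute. For Lipschitz losses and $k=1$, the factor $\sqrt T$ becomes $\sqrt{\min\{T,p\}}$. Our method is deterministic, uses no function values, and is not told $v$, $M_v$ or $T$. Without lookahead, it yields a gradient-variation regret bound that needs no smoothness, and a stochastic universal method for finite sums.
\end{abstract}

\section{Introduction and problem statement}

Online gradient methods handle one loss at a time. For Lipschitz convex losses their regret after $T$ rounds is $O(\sqrt T)$~\cite{zinkevich,xiao}, which cannot be improved even in dimension one. Smaller regret is possible when the losses are curved~\cite{hak}, or when something is known about the coming loss. Optimistic methods use a guess of its gradient~\cite{chiang,rs}. Directional hints give logarithmic regret for linear losses on curved domains~\cite{dekel}. Comparing two actions before deciding gives regret independent of $T$ in a model where each loss is afterwards disclosed in full~\cite{bhaskara}.

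We study learners that see only gradients. Let $X\subset\reals^p$ be a compact convex set of Euclidean diameter at most $D$. The losses $g_1,g_2,\dots$ are convex on $\reals^p$, and $\nabla g_t(x)$ is a fixed choice of subgradient. We assume that
\begin{equation}\label{eq:holder}
\|\nabla g_t(x)-\nabla g_t(y)\|\le M_v\|x-y\|^v\qquad(x,y\in X)
\end{equation}
for some $v\in[0,1]$. The case $v=1$ is smoothness, and $v=0$ includes all Lipschitz losses. A known regularizer $h:X\to\reals$ is convex and lower semicontinuous.

In round $t$ the learner first evaluates $\nabla g_t$ at up to $k$ adaptively chosen points. We call these evaluations \emph{previews}. It then commits to $x_t\in X$, pays $f_t(x_t)=g_t(x_t)+h(x_t)$, and receives $\nabla g_t(x_t)$. Its regret against $u\in X$ is
\begin{equation}\label{eq:regret}
R(T,u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u).
\end{equation}
The usual online protocol is the case $k=0$.

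The case $k=1$ arises in the work of Shi and Liu~\cite{shiliu}, who carried Nesterov's universal gradient methods~\cite{nesterov} to the online setting. Their Theorem~2.1 charges each loss at the point reached \emph{after} a gradient step on that loss. With a fixed step it bounds~\eqref{eq:regret} by a quantity of order
\[
\epsilon T+D^2M_v^{2/(1+v)}\epsilon^{-(1-v)/(1+v)},
\]
where $\epsilon$ is an accuracy parameter. They suggest that $\epsilon=1/T$ gives regret $O(1)$. For $v<1$, however, the second term then grows with $T$, and the best choice of $\epsilon$ gives $O(T^{(1-v)/2})$. The same power of $T$ appears in the analysis of optimistic methods under H\"older smoothness~\cite{rs,zhao}. To our knowledge it is the best previous bound for this protocol.

We show that bounded regret is attainable for every $v$, by a different method, and we determine its size. For $1\le k\le p/4$, the minimax regret on a ball of diameter $D$ with $h=0$ is, up to absolute constants,
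\begin{equation}\label{eq:main}
M_vD^{1+v}\,\frac{\min\{kT,p\}^{(1-v)/2}}{k^{1+v}}.
\end{equation}
The upper bound holds for all $X$, $h$ and $k\ge1$, and the lower bound holds for randomized learners. The losses need not be curved or share a minimizer.

Section~\ref{sec:online} contains the online methods and the lower bounds. Section~\ref{sec:stoch} treats finite sums, and Section~\ref{sec:concl} lists open questions. The longer proofs and two examples are in the Appendix.

\subsection{Notations and lemmas}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $[\tau]_+=\max\{\tau,0\}$, and $\sym(B)=(B+B^\top)/2$. Two different gradients of a convex function certify a hinge below it.

\begin{lemma}\label{lem:hinge}
If $g$ is convex and $w=\nabla g(z)-\nabla g(x)$, then for every $u$,
\[
g(u)-g(x)\ge\ip{\nabla g(x)}{u-x}+[\ip{w}{u-z}]_+ .
\]
\end{lemma}

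\begin{proof}
Without the last term this is the subgradient inequality at $x$. With $\ip{w}{u-z}$ as the last term, it is the sum of $g(u)-g(z)\ge\ip{\nabla g(z)}{u-z}$ and $g(z)-g(x)\ge\ip{\nabla g(x)}{z-x}$.
\end{proof}

The hinge smoothed to width $s\ge0$ is
\begin{equation}\label{eq:K}
K(\tau,s)=\max_{0\le\pi\le1}\{\pi\tau+\pi(1-\pi)s\}.
\end{equation}
It equals $(\tau+s)^2/(4s)$ if $|\tau|<s$, and $[\tau]_+$ otherwise. It is jointly convex, positively homogeneous, nondecreasing in $s$, and differentiable for $s>0$.

We add to $x$ a symmetric matrix variable $A\succeq0$ that sets the widths of all hinges at once. Fix $x_0\in X$. The \emph{width} in a unit direction $e$ and the \emph{prox-function} are
\begin{equation}\label{eq:prox}
s_e(A)=\sigma\|Ae\|^{3/2},\qquad
d(x,A)=\tfrac12\|x-x_0\|^2+\sigma^2\tr\bigl(\tfrac34A^2-3A^{1/2}+\tfrac94I\bigr),\qquad \sigma=\frac{D}{\sqrt p}.
\end{equation}
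The function $d$ is strongly convex, and its minimum is $d(x_0,I)=0$. Moreover,
\begin{equation}\label{eq:range}
d(u,0)\le\tfrac{11}4D^2\qquad(u\in X).
\end{equation}

A \emph{model of weight} $L>0$ is a function on $X\times\{A\succeq0\}$ of the form
\begin{equation}\label{eq:model}
\phi(x,A)=L\,d(x,A)+\psi(x)+\sum_j c_jK\bigl(\ip{e_j}{x-z_j},s_{e_j}(A)\bigr).
\end{equation}
Here the sum is finite, $c_j\ge0$, $\|e_j\|=1$, and $\psi:X\to\reals$ is convex and lower semicontinuous. A model is strongly convex and has a unique minimizer. The next lemma is our main tool. Its constants depend neither on the dimension nor on the number of hinges.

\begin{lemma}\label{lem:stable}
Let $(\bar x,\bar A)$ minimize a model $\phi$ of weight $L$. For every unit vector $e$, every $x\in X$ and every $A\succeq0$,
\[
\max\bigl\{|\ip{e}{x-\bar x}|,\ s_e(\bar A)-s_e(A)\bigr\}
\le\frac{s_e(\bar A)}6+\frac{12}{L\sigma}\bigl(\phi(x,A)-\phi(\bar x,\bar A)\bigr).
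\]
\end{lemma}

\section{Online Universal Gradient Method with Lookahead}\label{sec:online}

A gradient step taken after a preview can lose only if the gradient changes along the step. In that case Lemma~\ref{lem:hinge} supplies a hinge through the preview point, and we add its smoothed version to our model. Smoothing raises the hinge by a quarter of its width at the corner. Lemma~\ref{lem:stable} shows that this increase, together with the growth of the model, covers the loss. The comparator can take $A=0$, which removes all the smoothing at the one-time price~\eqref{eq:range}.

Several ingredients come from earlier work. The two-step scheme is optimistic dual averaging~\cite{xiao,rs}, and the rule for $L_t$ follows AdaHedge~\cite{adahedge}. The regularizer $-\tr A^{1/2}$ appears in~\cite{alo}. The optimality condition for $A$ resembles the equation for Lewis weights~\cite{cohenpeng}, and distant hinges lose their influence much as cuts do in Vaidya's method~\cite{vaidya}.

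Dimension-dependent bounds of a related kind are known for chasing nested convex bodies~\cite{bklls} and for online inverse linear optimization~\cite{gollapudi,sakaue}, where in the basic setting one point is consistent with all observations. We also recall, without a precise reference, recent horizon-free bounds down to $O(\sqrt p)$ for the latter problem, using trace-power potentials and revocable metric updates. We claim no novelty for those devices.

\subsection{Online Universal Lifted Gradient Method (O-ULGM)}

For later use we allow any \emph{hint} $q_t$ in place of the preview $\nabla g_t(z_t)$. We also allow a regularizer $h_t$ that is announced at the start of round $t$, so that $f_t=g_t+h_t$. Unless stated otherwise, $h_t=h$.

\begin{algorithm}[H]
\caption{O-ULGM}\label{alg:base}
\textbf{Input}: $D$, $x_0\in X$ and any $L_1>0$. Set $\phi_1=L_1d$.

1: \textbf{for} $t=1,2,\dots$ \textbf{do}

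2: Let $z_t$ be the $x$-part of the minimizer of $\phi_t$. Obtain a hint $q_t$.

3: Commit to $x_t$, the $x$-part of the minimizer of $\phi_t(x,A)+\ip{q_t}{x}+h_t(x)$.

4: Write $w_t=\nabla g_t(z_t)-\nabla g_t(x_t)=\|w_t\|e_t$ with $\|e_t\|=1$, and set
\[
\ell_t(x,A)=\ip{\nabla g_t(x_t)}{x-x_t}+h_t(x)-h_t(x_t)+\|w_t\|K\bigl(\ip{e_t}{x-z_t},s_{e_t}(A)\bigr).
\]

5: Set $\epsilon_t=[\min\phi_t-\min(\phi_t+\ell_t)]_+$ and $L_{t+1}=L_t+\epsilon_t/D^2$.

6: Set $\phi_{t+1}=\phi_t+\ell_t+(L_{t+1}-L_t)d$.

7: \textbf{end for}
\end{algorithm}

\begin{theorem}\label{thm:base}
Suppose that $g_1,\dots,g_T$ satisfy~\eqref{eq:holder}, and let $E_T=\sum_{t=1}^T\|\nabla g_t(z_t)-q_t\|^2$. For every $u\in X$, Algorithm~\ref{alg:base} satisfies
\[
R(T,u)\le80\,M_vD^{1+v}\min\{T,p\}^{\frac{1-v}2}+12D\sqrt{E_T}+4L_1D^2 .
\]
In particular, with the single preview $q_t=\nabla g_t(z_t)$, for all $T$,
\[
R(T,u)\le80\,M_vD^{1+v}p^{\frac{1-v}2}+4L_1D^2 .
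\]
\end{theorem}

\begin{remark}
The bound holds simultaneously for all valid pairs $(v,M_v)$, and also when the losses are chosen adaptively. The input $L_1$ can be arbitrarily small at no cost in regret. Only differences of gradients need to be bounded.
\end{remark}

\begin{remark}
We count gradient evaluations and assume that the auxiliary problems are solved exactly. Round $t$ requires three explicit convex programs in $O(p^2)$ variables with at most $t$ hinges. This is much more arithmetic than a gradient step.
\end{remark}

With no preview, the previous loss can supply the hint. Each $g_t$ is then queried at $x_t$, $z_t$ and $z_{t+1}$, all after the learner has committed to $x_t$.

\begin{corollary}\label{cor:var}
Put $g_0=0$ and $V_T=\sum_{t=1}^T\sup_{x\in X}\|\nabla g_t(x)-\nabla g_{t-1}(x)\|^2$. With $q_t=\nabla g_{t-1}(z_t)$, Algorithm~\ref{alg:base} uses no lookahead and satisfies
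\[
R(T,u)\le12D\sqrt{V_T}+80\,M_vD^{1+v}\min\{T,p\}^{\frac{1-v}2}+4L_1D^2 .
\]
\end{corollary}

This follows from $E_T\le V_T$. Gradient-variation bounds were introduced for smooth losses in~\cite{chiang}. Their H\"older extension~\cite{zhao} has an additive term of order $T^{(1-v)/2}$, which is $\sqrt T$ for nonsmooth losses. With three gradients per round, our additive term stops growing at $T=p$.

\subsection{Online Universal Fast Lifted Gradient Method (O-UFLGM)}

To use $k$ previews, we split each round into several rounds of Algorithm~\ref{alg:base} and apply the averaging of accelerated methods~\cite{nesterov,cutkosky}. For an integer $m\ge1$ and $j=1,\dots,m$, define
\begin{equation}\label{eq:avg}
S_j=\frac{j^2}{m^2},\qquad a_j=S_j-S_{j-1},\qquad P_j(x)=\frac{S_{j-1}y_{j-1}+a_jx}{S_j},
\end{equation}
where $S_0=0$, $y_0=x_0$, and the points $y_j$ are generated below.

\begin{algorithm}[H]
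\caption{O-UFLGM}\label{alg:fast}
\textbf{Input}: $k\ge1$. Set $m=\lceil k/2\rceil$ and start one copy of Algorithm~\ref{alg:base}, which is never reset.

1: \textbf{for} $t=1,2,\dots$ and, within round $t$, \textbf{for} $j=1,\dots,m$ \textbf{do}

2: Give the copy the loss $G_j(x)=S_jg_t(P_j(x))$ and the regularizer $a_jh$. Run its Steps 2 and 3 with the exact hint, and call its decision $x'_j$.

3: Set $y_j=P_j(x'_j)$. If $j=m$, commit to $x_t=y_m$.

4: Run Steps 4--6 of the copy, using $\nabla G_j(x'_j)=a_j\nabla g_t(y_j)$.

5: \textbf{end for}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg:fast} makes at most $k$ previews per round. Under~\eqref{eq:holder}, for all $T$ and $u\in X$,
\[
R(T,u)\le1280\,M_vD^{1+v}\,\frac{\min\{kT,p\}^{(1-v)/2}}{k^{1+v}}+4L_1D^2 .
\]
\end{theorem}

\begin{remark}
For $T=1$ and $k\le p$ this is the rate $k^{-(1+3v)/2}$ of the universal fast gradient method~\cite{nesterov}.
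\end{remark}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $X$ be a ball of diameter $D$, let $h=0$, and let $1\le k\le p/4$. Fix $T$, $v$ and $M_v>0$. For every randomized learner with $k$ previews per round, there are fixed losses satisfying~\eqref{eq:holder} and a point $u\in X$ such that
\[
\E R(T,u)\ge10^{-4}\,M_vD^{1+v}\,\frac{\min\{kT,p\}^{(1-v)/2}}{k^{1+v}} .
\]
This holds even if previews may lie outside $X$ and return function values, and each loss is disclosed in full after its round.
\end{theorem}

Theorems~\ref{thm:fast} and~\ref{thm:lower} prove~\eqref{eq:main}. The fixed-step method of~\cite{shiliu} uses the preview but does not use the feedback $\nabla g_t(x_t)$. No deterministic method with that restriction can improve on its rate.

\begin{proposition}\label{prop:one}
Let $X=[-1,1]$, $h=0$ and $M_v=1$. Suppose that a deterministic learner's only information about each loss is one preview at a point of $X$. Then for every $T$, some sequence of losses and some $u\in X$ give $R(T,u)\ge T^{(1-v)/2}/512$.
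\end{proposition}

\section{Stochastic Universal Lifted Gradient Method}\label{sec:stoch}

Consider the minimization over $X$ of $f=g+h$, where $g=\frac1n\sum_{i=1}^ng_i$. Let $f^*$ be the minimum, and put $\nabla g=\frac1n\sum_i\nabla g_i$. An independent sample now provides the hint.

\begin{algorithm}[H]
\caption{SULG}\label{alg:stoch}
\textbf{Input}: $m\ge1$. Start Algorithm~\ref{alg:base} and use the notation~\eqref{eq:avg}.

1: \textbf{for} $j=1,\dots,m$ \textbf{do}

2: Draw $i_j$ and $i'_j$ independently and uniformly from $\{1,\dots,n\}$.

3: Run one round of Algorithm~\ref{alg:base} with loss $G_j(x)=S_jg_{i_j}(P_j(x))$, regularizer $a_jh$ and hint $q_j=a_j\nabla g_{i'_j}(P_j(z_j))$. Call its decision $x'_j$, and set $y_j=P_j(x'_j)$.

4: \textbf{end for}

\textbf{Output}: $y_m$.
\end{algorithm}

\subsection{Convergence Analysis of SULG}

\begin{theorem}\label{thm:stoch}
Suppose that each $g_i$ satisfies~\eqref{eq:holder} and that $\frac1n\sum_i\|\nabla g_i(x)-\nabla g(x)\|^2\le\varsigma^2$ on $X$. Algorithm~\ref{alg:stoch} evaluates $3m$ component gradients, and
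\[
\E f(y_m)-f^*\le320\,M_vD^{1+v}\,\frac{\min\{m,p\}^{(1-v)/2}}{m^{1+v}}+\frac{24\,\varsigma D}{\sqrt m}+4L_1D^2 .
\]
\end{theorem}

\begin{remark}
The universal stochastic methods of~\cite{rjs} have first term $M_vD^{1+v}m^{-(1+3v)/2}$, and need~\eqref{eq:holder} only for the average $g$. Under our componentwise assumption this term improves by the factor $(p/m)^{(1-v)/2}$ when $m>p$. For nonsmooth components it decays as $1/m$.
\end{remark}

\section{Conclusions}\label{sec:concl}

One previewed gradient per round makes the regret of online convex optimization bounded throughout the H\"older scale, and~\eqref{eq:main} gives its exact order. Several questions remain. We do not know whether randomization can overcome Proposition~\ref{prop:one}. Our method stores every hinge, and it would be useful to obtain the same regret with memory independent of $T$. We have also not determined the minimax regret for $k>p/4$ or for non-Euclidean norms.

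\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:stable}}

The substitution $x=\sigma\tilde x$ turns $\phi$ into a model with $\sigma=1$ and weight $L\sigma^2$, and preserves the claim. We therefore assume $\sigma=1$. Put $\kappa=1/12$ and $\Gamma=\phi(x,A)-\phi(\bar x,\bar A)$.

\paragraph{Step 1: optimality conditions.}
The matrix $\bar A$ is positive definite. Otherwise, replacing it by $\bar A+\eta I$ would change $\phi$ by at most $O(\eta)-3L\sqrt\eta$, which is negative for small $\eta>0$. Hence $\phi-\psi$ is differentiable at $(\bar x,\bar A)$.

Let $r_j=\|\bar Ae_j\|$ and $\tau_j=\ip{e_j}{\bar x-z_j}$. Let $\pi_j$ be the maximizer in~\eqref{eq:K} at $(\tau_j,r_j^{3/2})$, and put $\omega_j=\pi_j(1-\pi_j)$. The $j$th hinge, without its coefficient $c_j$, has gradient $\pi_je_j$ in $x$ and $\frac32\omega_jr_j^{-1/2}\sym(\bar Ae_je_j^\top)$ in $A$. Define
\[
H=\sum_jc_j\omega_jr_j^{-1/2}e_je_j^\top\succeq0 .
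\]
Since $\nabla_Ad=\frac32(A-A^{-1/2})$, stationarity in $A$ reads $\sym(\bar AW)=0$, where $W=H+LI-L\bar A^{-3/2}$ is symmetric. In an eigenbasis of $\bar A$, with eigenvalues $\lambda_i>0$, this says $(\lambda_i+\lambda_l)W_{il}=0$. Therefore
\begin{equation}\label{eq:opt}
H+LI=L\bar A^{-3/2}.
\end{equation}
In particular $\bar A\preceq I$ and $r_j\le1$.

Let $\xi_j\ge0$ be the Bregman distance of the $j$th hinge, that is, its value at $(x,A)$ minus its linearization from $(\bar x,\bar A)$. Optimality of $(\bar x,\bar A)$ implies that $\Gamma$ is at least the Bregman distance of $\phi-\psi$. Dropping the nonnegative contribution of $\tr A^2$ gives
\begin{equation}\label{eq:breg}
\Gamma\ge\frac L2\|x-\bar x\|^2+\sum_jc_j\xi_j+\frac{3L}2\Bigl(\tr(\bar A^{-1/2}A)-2\tr A^{1/2}+\tr\bar A^{1/2}\Bigr).
\end{equation}
All three terms on the right are nonnegative.

\paragraph{Step 2: a single hinge.}
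We claim that for $|\gamma|\le\kappa$,
\begin{equation}\label{eq:single}
\gamma\omega_j\ip{e_j}{x-\bar x}\le\xi_j+2\gamma^2\omega_jr_j^{3/2}.
\end{equation}
This is clear if $\omega_j=0$. Otherwise $0<\pi_j<1$, so $\tau_j=(2\pi_j-1)r_j^{3/2}$. Write $\tau=\ip{e_j}{x-z_j}$ and $r=\|Ae_j\|$. Since $\ip{\bar Ae_j}{Ae_j}\le r_jr$,
\[
\xi_j\ge K(\tau,r^{3/2})-\pi_j\tau-\tfrac32\omega_jr_j^{1/2}r+\tfrac12\omega_jr_j^{3/2}.
\]
Use $\pi=\pi_j+\gamma\omega_j\in[0,1]$ in~\eqref{eq:K}. Then $\pi(1-\pi)=(1+\eta)\omega_j$, where
\[
\eta=\gamma(1-2\pi_j)-\gamma^2\omega_j,\qquad|\eta|\le|\gamma|\bigl(|1-2\pi_j|+\omega_j\bigr)\le|\gamma|.
\]
We obtain
\begin{align*}
\xi_j&\ge\gamma\omega_j\tau+\omega_j\Bigl((1+\eta)r^{3/2}-\tfrac32r_j^{1/2}r+\tfrac12r_j^{3/2}\Bigr)\\
&\ge\gamma\omega_j\tau+\tfrac12\omega_jr_j^{3/2}\bigl(1-(1+\eta)^{-2}\bigr)\\
&\ge\gamma\omega_j\tau+\omega_jr_j^{3/2}\bigl(\eta-\tfrac74\eta^2\bigr).
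\end{align*}
The second line takes the minimum over $r\ge0$, attained at $r=r_j/(1+\eta)^2$. The third uses $(1+\eta)^{-2}\le1-2\eta+\frac72\eta^2$ for $|\eta|\le1/12$. Now $\eta r_j^{3/2}=-\gamma\tau_j-\gamma^2\omega_jr_j^{3/2}$ and $\omega_j\le1/4$, which gives~\eqref{eq:single}.

\paragraph{Step 3: the displacement.}
Let $\bar r=\|\bar Ae\|$ and $\bar s=\bar r^{3/2}=s_e(\bar A)$. Jensen's inequality in an eigenbasis of $\bar A$ gives
\begin{equation}\label{eq:jensen}
e^\top\bar A^\alpha e\le\bar r^{\,\alpha}\qquad(0\le\alpha\le2).
\end{equation}
Put $y=\bar A^{3/2}e$ and $\gamma_j=\kappa r_j^{-1/2}\ip{e_j}{y}$. Since $|\ip{e_j}{y}|=|\ip{\bar Ae_j}{\bar A^{1/2}e}|\le r_j$, we have $|\gamma_j|\le\kappa$. By~\eqref{eq:opt},
\[
\kappa Le=\kappa(LI+H)y=\kappa Ly+\sum_jc_j\gamma_j\omega_je_j .
\]
Take the inner product with $x-\bar x$. Young's inequality, \eqref{eq:single} and~\eqref{eq:breg} give
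\begin{align*}
\kappa L\ip{e}{x-\bar x}
&\le\frac L2\|x-\bar x\|^2+\frac{\kappa^2L}2\|y\|^2+\sum_jc_j\xi_j+2\kappa^2\sum_jc_j\omega_jr_j^{1/2}\ip{e_j}{y}^2\\
&\le\Gamma+2\kappa^2y^\top(LI+H)y
=\Gamma+2\kappa^2L\,e^\top\bar A^{3/2}e
\le\Gamma+2\kappa^2L\bar s .
\end{align*}
Here we used $r_j^{1/2}\le r_j^{-1/2}$, then~\eqref{eq:opt} and~\eqref{eq:jensen}. The same holds for $-e$. Dividing by $\kappa L$ proves the bound on $|\ip{e}{x-\bar x}|$.

\paragraph{Step 4: the width.}
Let $b=\bar Ae/\bar r$, a unit vector, and define
\[
Z=\kappa\bar r^{1/2}\bar A^{1/4}\sym(be^\top)\bar A^{1/4},\qquad
Y=\bar A^{-1/4}(I+Z)\bar A^{-1/4}=\bar A^{-1/2}+\kappa\bar r^{1/2}\sym(be^\top).
\]
Then $\|Z\|\le\kappa$, so $Y\succ0$ and $(I+Z)^{-1}\preceq I-Z+\frac43Z^2$. We have $\tr(\bar A^{1/2}Z)=\kappa\bar s$. Also, by $\bar A\preceq I$ and~\eqref{eq:jensen},
\[
\|\bar A^{1/4}Z\|_F\le\tfrac12\kappa\bar r^{1/2}\bigl(\|\bar A^{1/2}b\|\,\|\bar A^{1/4}e\|+\|\bar A^{1/2}e\|\,\|\bar A^{1/4}b\|\bigr)\le\kappa\bar r^{3/4}.
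\]
Thus $\tr(\bar A^{1/2}Z^2)\le\kappa^2\bar s$, and
\[
\tr Y^{-1}=\tr\bigl(\bar A^{1/2}(I+Z)^{-1}\bigr)\le\tr\bar A^{1/2}-\kappa\bar s+\tfrac43\kappa^2\bar s .
\]
On the other hand,
\[
\tr(YA)-2\tr A^{1/2}+\tr Y^{-1}=\|Y^{1/2}A^{1/2}-Y^{-1/2}\|_F^2\ge0 .
\]
Insert these two inequalities in the last term of~\eqref{eq:breg}, and use $b^\top Ae\le\|Ae\|$:
\[
\frac\Gamma L\ge\tfrac32\kappa\bar r^{1/2}\bigl(\bar r-\|Ae\|\bigr)-2\kappa^2\bar s\ge\kappa\bigl(\bar s-s_e(A)\bigr)-2\kappa^2\bar s .
\]
The last step is the convexity of $r\mapsto r^{3/2}$. Dividing by $\kappa$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:base}}

\paragraph{Step 1: the final weight bounds the regret.}
By induction, $\phi_t=L_td+\sum_{j<t}\ell_j$ is a model of weight $L_t$. Since $d\ge0$, we have $\min\phi_{t+1}\ge\min\phi_t-\epsilon_t$. As $\min\phi_1=0$, it follows that
\[
\min\phi_{T+1}\ge-\sum_{t=1}^T\epsilon_t\ge-D^2L_{T+1}.
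\]
Lemma~\ref{lem:hinge} and $K(\tau,0)=[\tau]_+$ give $\ell_t(u,0)\le f_t(u)-f_t(x_t)$. By~\eqref{eq:range},
\begin{equation}\label{eq:RL}
R(T,u)\le-\sum_{t=1}^T\ell_t(u,0)=L_{T+1}d(u,0)-\phi_{T+1}(u,0)\le4D^2L_{T+1}.
\end{equation}

\paragraph{Step 2: one round.}
Let $\zeta_t=\nabla g_t(z_t)-q_t$ and $\rho_t=\|x_t-z_t\|$. We prove
\begin{align}
\epsilon_t&\le D\|\zeta_t\|+M_vD^{1+v},\label{eq:e1}\\
\epsilon_t&\le\|\zeta_t\|^2/L_t+\bigl[M_v\rho_t^{1+v}-L_t\rho_t^2/2\bigr]_+,\label{eq:e2}\\
\epsilon_t&\le\|\zeta_t\|^2/L_t\qquad\text{if }\|w_t\|\le L_t\sigma/18.\label{eq:e3}
\end{align}
Let $(z_t,A_0)$ minimize $\phi_t$. The function
\[
\phi'(x,A)=\phi_t(x,A)+\ip{q_t}{x-x_t}+h_t(x)-h_t(x_t)
\]
is also a model of weight $L_t$. Its minimizer has the form $(x_t,A_1)$, and there it agrees with $\phi_t$. Fix any $(x,A)$ and set
\[
\Gamma_1=\phi_t(x_t,A_1)-\phi_t(z_t,A_0)\ge\tfrac12L_t\rho_t^2,\qquad
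\Gamma_2=\phi'(x,A)-\phi'(x_t,A_1)\ge\tfrac12L_t\|x-x_t\|^2 .
\]
Write $\tau_1=\ip{e_t}{x_t-z_t}$ and $\tau_2=\ip{e_t}{x-x_t}$. Let $s_0,s_1,s_2$ be the widths in direction $e_t$ at $A_0,A_1,A$, respectively. Since $\nabla g_t(x_t)-q_t=\zeta_t-w_t$,
\begin{equation}\label{eq:id}
(\phi_t+\ell_t)(x,A)-\min\phi_t=\Gamma_1+\Gamma_2+\ip{\zeta_t}{x-x_t}+\|w_t\|B,
\end{equation}
where $B=K(\tau_1+\tau_2,s_2)-\tau_2$. We also have
\begin{equation}\label{eq:young}
\tfrac12\Gamma_2+\ip{\zeta_t}{x-x_t}\ge-\|\zeta_t\|^2/L_t .
\end{equation}

Taking $\pi=1$ in~\eqref{eq:K} gives $B\ge\tau_1\ge-\rho_t$, so $\|w_t\|B\ge-M_v\rho_t^{1+v}$. With $\Gamma_1,\Gamma_2\ge0$, identity~\eqref{eq:id} yields~\eqref{eq:e1}. With~\eqref{eq:young} and the lower bound on $\Gamma_1$, it yields~\eqref{eq:e2}.

For~\eqref{eq:e3}, put $\beta_i=12\Gamma_i/(L_t\sigma)$. Lemma~\ref{lem:stable}, applied to $\phi_t$ and to $\phi'$, gives
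\[
|\tau_i|\le\tfrac16s_{i-1}+\beta_i,\qquad s_i\ge\tfrac56s_{i-1}-\beta_i\qquad(i=1,2).
\]
Taking $\pi=1/2$ in~\eqref{eq:K}, we get
\[
B\ge\frac{s_2}4-\frac{|\tau_2|}2-\frac{|\tau_1|}2
\ge\frac{s_1}8-\frac34\beta_2-\frac{|\tau_1|}2
\ge\frac{s_0}{48}-\frac58\beta_1-\frac34\beta_2
\ge-\frac{9(\Gamma_1+\Gamma_2)}{L_t\sigma}.
\]
If $\|w_t\|\le L_t\sigma/18$, then $\|w_t\|B\ge-(\Gamma_1+\Gamma_2)/2$. Now~\eqref{eq:id} and~\eqref{eq:young} give~\eqref{eq:e3}.

\paragraph{Step 3: the size of the final weight.}
Let $N=\min\{T,p\}$ and $\rho=D/\sqrt N$. Define
\[
Q=M_vD^{1+v}N^{\frac{1-v}2}=NM_v\rho^{1+v},\qquad
\bar L=\frac{18Q+D\sqrt{E_T}}{D^2}=18M_v\rho^{v-1}+\frac{\sqrt{E_T}}D .
\]
Consider a round with $L_t\ge\bar L$. There are three cases.
\begin{itemize}
\item If $\rho_t>\rho$, then $M_v\rho_t^{1+v}\le M_v\rho^{v-1}\rho_t^2\le L_t\rho_t^2/2$. By~\eqref{eq:e2}, $\epsilon_t\le\|\zeta_t\|^2/L_t$.
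\item If $\rho_t\le\rho$ and $N=p$, then $\rho=\sigma$ and $\|w_t\|\le M_v\sigma^v\le L_t\sigma/18$. By~\eqref{eq:e3}, $\epsilon_t\le\|\zeta_t\|^2/L_t$.
\item If $\rho_t\le\rho$ and $N=T$, then~\eqref{eq:e2} gives $\epsilon_t\le\|\zeta_t\|^2/L_t+Q/T$.
\end{itemize}
The sum of $\epsilon_t$ over all such rounds is therefore at most $D\sqrt{E_T}+Q$.

The weights are nondecreasing. If some round $t\le T$ has $L_t<\bar L$, then for the last such round~\eqref{eq:e1} gives
\[
D^2L_{t+1}\le D^2\bar L+D\sqrt{E_T}+Q=19Q+2D\sqrt{E_T}.
\]
In all cases $D^2L_{T+1}\le D^2L_1+20Q+3D\sqrt{E_T}$. Substituting in~\eqref{eq:RL} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Each round uses $2m$ gradients of $g_t$. The last is the feedback at $x_t=y_m$, so there are $2m-1\le k$ previews.

The map $P_j$ sends $X$ into $X$, and $\nabla G_j(x)=a_j\nabla g_t(P_j(x))$. Since $a_j\le2j/m^2$, the H\"older constant of $G_j$ is at most
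\begin{equation}\label{eq:MG}
M_v\frac{a_j^{1+v}}{S_j^v}\le M_v\frac{2^{1+v}j^{1-v}}{m^2}\le M_v\Bigl(\frac2m\Bigr)^{1+v}.
\end{equation}
We have $G_j(x'_j)=S_jg_t(y_j)$, and convexity gives $G_j(u)\le S_{j-1}g_t(y_{j-1})+a_jg_t(u)$. Moreover $\sum_ja_j=1$ and $y_m=\sum_ja_jx'_j$, so $h(y_m)\le\sum_ja_jh(x'_j)$. Telescoping gives
\begin{equation}\label{eq:tele}
f_t(y_m)-f_t(u)\le\sum_{j=1}^m\bigl[(G_j+a_jh)(x'_j)-(G_j+a_jh)(u)\bigr].
\end{equation}
Sum over $t$ and apply Theorem~\ref{thm:base} to the $mT$ inner rounds, whose hints are exact. The claim follows from $mT\le kT$ and $(2/m)^{1+v}\le16k^{-(1+v)}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use a smoothed maximum, as in the classical lower bounds~\cite{ny,gn}, on a fresh block of coordinates in each round. Center $X$ at the origin and put
\[
N=4k,\qquad B=\min\{T,\lfloor p/N\rfloor\},\qquad a=\frac D{2\sqrt{BN}},\qquad\delta=\frac a{16k}.
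\]
For $y\in\reals^N$ let
\[
\Psi(y)=\max_{\|\pi\|_1\le1}\Bigl\{\ip\pi y-\frac\delta2\|\pi\|^2\Bigr\}.
\]
Then $\Psi(0)=0$ and $\Psi(y)\ge[\|y\|_\infty-\delta/2]_+$. The gradient of $\Psi$ is the maximizer $\pi$, which is the projection of $y/\delta$ onto the $\ell_1$ ball. Hence
\[
\|\nabla\Psi(y)-\nabla\Psi(y')\|\le\min\{2,\|y-y'\|/\delta\}\le2\delta^{-v}\|y-y'\|^v .
\]
The projection satisfies $|\pi_i|=[|y_i|-\theta]_+/\delta$ for some $\theta\ge0$. Since $|\pi_i|\le1$ for all $i$, we have $\theta\ge\|y\|_\infty-\delta$. So if $|y_i|\le\max_{j\ne i}|y_j|-\delta$, then $\pi_i=0$. In that case, deleting coordinate $i$ from the definition of $\Psi$ changes neither its value nor its gradient at $y$.

Choose $B$ disjoint blocks of $N$ coordinates, and write $x^{(t)}$ for the $t$th block of $x$. Let the coordinates of $u$ in these blocks be independent and uniform on $[-a,a]$, and let the others be zero. Then $u\in X$. Define
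\[
g_t(x)=\tfrac12M_v\delta^v\,\Psi\bigl(x^{(t)}-u^{(t)}\bigr)\quad(t\le B),\qquad g_t=0\quad(t>B).
\]
These losses satisfy~\eqref{eq:holder} and vanish at $u$.

Fix $t\le B$, the learner's random choices and the other blocks of $u$. Until the last paragraph, all vectors are restricted to block $t$. We may assume that the learner makes exactly $k$ previews. For each coordinate $i$, consider the run of round $t$ in which coordinate $i$ is deleted from $\Psi$. Let $y^{i,1},\dots,y^{i,k}$ be its preview points and $y^{i,k+1}$ its decision, and let $\theta_{i,l}=\max_{j\ne i}|y_j^{i,l}-u_j|$. None of these quantities depends on $u_i$.

Say that $i$ is \emph{exposed at} $l$ if $l\le k$ is the first index with $|y_i^{i,l}-u_i|>\theta_{i,l}-\delta$. By the deletion property, the true run agrees with the run for $i$ up to and including the choice of that preview point. If $i$ is never exposed, the true decision is $y^{i,k+1}$. Consequently, if $\|x_t-u\|_\infty\le a/4$, then each $i$ satisfies at least one of the following.
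\begin{enumerate}
\item It is exposed at some $l$ with $|y_i^{i,l}-u_i|>\theta_{i,l}$. Then $i$ is the unique coordinate of largest error at the $l$th true preview. This happens for at most $k$ coordinates.
\item For some $l\le k$, $\theta_{i,l}-\delta<|y_i^{i,l}-u_i|\le\theta_{i,l}$. This has probability at most $k\delta/a=1/16$.
\item $|y_i^{i,k+1}-u_i|\le a/4$. This has probability at most $1/4$.
\end{enumerate}
Summing over $i$ and taking expectations gives
\[
N\Pr\bigl(\|x_t-u\|_\infty\le a/4\bigr)\le k+\frac N{16}+\frac N4=\frac{9N}{16}.
\]
Therefore $\E\Psi(x_t-u)\ge\frac7{16}(\frac a4-\frac a{32})\ge\frac a{12}$.

Adding the $B$ rounds,
\[
\E R(T,u)\ge\frac{BM_v\delta^va}{24}=\frac{M_vD^{1+v}(BN)^{(1-v)/2}}{96\cdot16^v\cdot2^{1+v}\,k^{1+v}} .
\]
We have $BN\ge\frac12\min\{kT,p\}$ and $96\cdot16^v\cdot2^{1+v}\cdot2^{(1-v)/2}\le6144$. This proves the bound on average over $u$, so it holds for some fixed $u$. \qed

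\section{Proof of Proposition~\ref{prop:one}}

Let $r=1/(8\sqrt T)$ and $G=r^v/8$. Answer the $t$th preview, made at $z_t$, with $G\chi_t$, where the $\chi_t$ are independent uniform signs. These answers determine all $z_t$ and $x_t$. For either $u\in\{-1,1\}$ they are consistent with the convex losses
\[
g_t(x)=G\chi_t(x-z_t)+\frac{[u(z_t-x)]_+^{1+v}}{1+v}.
\]
These losses satisfy~\eqref{eq:holder} with $M_v=1$, and their second term vanishes at $x=u$.

Let $S=\sum_t\chi_t$. Choose $u$ opposite in sign to $S$ with probability $3/4$, and choose it uniformly if $S=0$. Each value of $u$ has conditional probability at least $1/4$, and $\E[\chi_tz_t]=0$. With $\rho_t=|x_t-z_t|$, it follows that
\[
\E R(T,u)\ge\frac G2\E|S|+\sum_{t=1}^T\E\Bigl[\frac{\rho_t^{1+v}}8-G\rho_t\Bigr].
\]
The bracket is nonnegative when $\rho_t\ge r$, and is at least $-Gr$ otherwise. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{T/3}$. Hence
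\[
\E R(T,u)\ge G\sqrt T\Bigl(\frac1{2\sqrt3}-\frac18\Bigr)\ge\frac{G\sqrt T}8\ge\frac{T^{(1-v)/2}}{512}.
\]
Some outcome attains this bound. Since the learner is deterministic, it repeats the same run on the corresponding fixed losses. \qed

\section{Proof of Theorem~\ref{thm:stoch}}

Let $u$ minimize $f$. The points $y_{j-1}$, $x'_j$ and $y_j$ are independent of $i_j$. Thus
\[
\E G_j(x'_j)=S_j\E g(y_j),\qquad\E G_j(u)\le S_{j-1}\E g(y_{j-1})+a_jg(u).
\]
Telescoping as in~\eqref{eq:tele} shows that $\E f(y_m)-f^*$ is at most the expected regret of the $m$ inner rounds. Their H\"older constants are at most $4M_vm^{-(1+v)}$ by~\eqref{eq:MG}.

The point $P_j(z_j)$ is determined before $i_j$ and $i'_j$ are drawn, so $\E\|\nabla G_j(z_j)-q_j\|^2\le2a_j^2\varsigma^2$. Since $\sum_ja_j^2\le\max_ja_j\le2/m$, we get $\E\sqrt{E_m}\le2\varsigma/\sqrt m$. Theorem~\ref{thm:base} holds for every outcome of the sampling, and taking its expectation finishes the proof. \qed

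\section{Some applications}

\subsection{Online robust lasso problem}

Let $g_t(x)=|\ip{\alpha_t}{x}-b_t|^{1+v}/(1+v)$ with $\|\alpha_t\|\le1$, and let $h(x)=\mu\|x\|_1$. Condition~\eqref{eq:holder} holds with $M_v=2$. With one preview, Algorithm~\ref{alg:base} has regret at most $160D^{1+v}p^{(1-v)/2}+4L_1D^2$ for arbitrary responses $b_t$ and every $T$. For the absolute loss, $v=0$, it needs only $\alpha_t$ and the signs of two residuals in each round.

\subsection{Online Steiner problem}

Let $g_t(x)=\|x-c_t\|$ be the distance to a newly arriving center, as in~\cite{shiliu}, and let $h=0$. Here $v=0$ and $M_0=2$, and a gradient reveals only the direction towards $c_t$. The learner takes one such bearing before placing the service point and one afterwards. Its total distance exceeds that of the best fixed location in $X$ by at most $160D\sqrt p+4L_1D^2$, however many centers arrive.

\end{document}
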